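\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The Worst-case Error of the Tree-reweighted\\ Inverse Ising Formula at Zero Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tree-reweighted inverse formula estimates the interactions of an Ising model with one matrix inversion. In experiments it is unusually robust for attractive interactions, but not for mixed ones. We ask whether its error has a bound that does not depend on the model. Throughout, the biases are zero and the covariance matrix is known exactly. We prove that, with uniform edge weights, the normalized reconstruction error is below an absolute constant for every attractive model on every regular graph, at every interaction strength. On fully-connected graphs, no such bound holds for mixed interactions, or for the Bethe formula with attractive interactions. The proof rests on a concentration inequality for squared local fields that holds for all attractive models, including critical ones. We also show that no choice of spanning-tree weights brings the worst-case error on the fully-connected graph of $n$ spins below $1-2/n$. However, subtracting an explicit rank-one matrix from the negative inverse covariance gives a new non-iterative formula. Its error tends to zero for well-connected attractive models with interactions of size $O(1/n)$, above, at and below the critical temperature.
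\end{abstract}

\section{Introduction}
Closed-form solutions of the inverse Ising problem are popular because they need only the first two moments of the data and no iteration \cite{review}. They are derived from mean-field approximations, and they are known to break down when the model orders \cite{lowT}.

Sano \cite{sano} derived such a formula from the tree-reweighted (TRW) free energy of Wainwright, Jaakkola and Willsky \cite{wjw}. His experiments show an asymmetry. On a fully-connected graph with strong attractive interactions, the TRW formula kept a moderate error and was far better than its competitors. With mixed interactions on the same graph it performed poorly. This suggests a question that does not seem to have been asked. Is there one number that bounds the relative error of the formula for all attractive models, whatever their size, degree and temperature? If so, is attraction really needed?

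In this paper we answer both questions affirmatively, for zero biases and exact statistics. For attractive models, the normalized error is at most $c+3R$. Here $c$ is an absolute constant, and $R$ is the largest product of an edge weight and the degree of one of its endpoints (Theorem~\ref{t:main}). The uniform weights of \cite{sano} have $R<2$ on every regular graph. On the fully-connected graph of $n$ spins with a constant weight $\rho$, the worst-case error over attractive models has exact order $1+\rho n$. It is therefore bounded for TRW and linear in $n$ for the Bethe formula. For mixed interactions on fully-connected graphs, the TRW error is unbounded, even when the total interaction at each spin is at most $3$ (Theorem~\ref{t:mixed}).

The main tool is a statement about the Ising model itself. In every attractive model without biases, the squared local fields concentrate around their mean-field values. Their total weighted squared deviation is at most a constant times the squared Frobenius norm of the interaction matrix (Theorem~\ref{t:conc}). No regularity, expansion or distance from criticality is assumed.

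A bounded error need not be small, and we show that optimizing the spanning-tree weights, as proposed in \cite{sano}, cannot make it small in the worst case. For dense, well-connected attractive models with interactions of size $O(1/n)$, the concentration inequality identifies what is missing. It is a rank-one matrix that can be read from the diagonal of the inverse covariance. Subtracting it gives a closed formula whose error vanishes as $n\to\infty$ (Theorem~\ref{t:fix}).

Section~\ref{s:model} fixes the notation. Section~\ref{s:mf} proves the concentration inequality, and Section~\ref{s:bound} derives the error bound. Earlier work is discussed in Section~\ref{s:rel}. Section~\ref{s:full} treats fully-connected graphs, and Section~\ref{s:con} lists open questions.

\section{Ising Model and Inverse Formula}\label{s:model}
Let $G=(V,E)$ be a graph with $n$ vertices and degrees $D_i$. Let $J$ be a symmetric matrix with zero diagonal that vanishes outside $E$. The model is
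\begin{equation}
\Pr(s)\propto\exp\left(\tfrac12 s^\top Js\right),\qquad s\in\{\pm1\}^n,
\end{equation}
with the temperature absorbed in $J$. It is \emph{attractive} if all $J_{ij}\ge0$. We write $\av{\cdot}$ for its expectation, and
\begin{equation}
C=\av{ss^\top},\qquad Q=C^{-1},\qquad \phi=Js,\qquad d_i=\sum_j|J_{ij}|.
\end{equation}
The local field $\phi_i$ does not depend on $s_i$, and the conditional mean of $s_i$ given the other spins is $\tanh\phi_i$.

The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, the operator norm by $\|\cdot\|_\op$, and the positive semidefinite order by $\preceq$. The letter $c$ denotes positive absolute constants, which may change from line to line.

Give each edge a weight $\rho_{ij}\in(0,1]$. At zero magnetization, the linear response equation of \cite{sano} reads $Q_{ij}+\rho_{ij}t/(1-t^2)=0$, where $t=\tanh(J_{ij}/\rho_{ij})$. Its root in $(-1,1)$ gives the estimate\footnote{This root corresponds to a minus sign before the second square root in the general formula, as in \cite{rt}. The formula is printed with a plus sign in \cite{sano}.}
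\begin{equation}\label{e:formula}
J^\rho_{ij}=-\frac{\rho_{ij}}2\arsinh\frac{2Q_{ij}}{\rho_{ij}}\quad\text{on }E,\qquad J^\rho_{ij}=0\quad\text{elsewhere}.
\end{equation}
In the TRW approximation, $\rho_{ij}$ is the probability that a random spanning tree contains the edge. The experiments of \cite{sano} use the \emph{uniform weights} $\rho_{ij}=(n-1)/|E|$. Setting $\rho_{ij}=1$ gives the Bethe formula \cite{rt,nb}. As in \cite{sano}, the error is measured, for $J\ne0$, by
\begin{equation}
\Delta_J=\|J^\rho-J\|/\|J\|.
\end{equation}

\section{Concentration of the Local Fields}\label{s:mf}
In this section $J$ is attractive. We first decompose the mean-field free energy into nonnegative terms. We then prove a volume doubling property for a smoothed version of it, and transfer this property to the spins.

\subsection{Mean-field free energy}
For $m\in[-1,1]^n$, let
\begin{equation}
F(m)=\sum_iK(m_i)-\tfrac12m^\top Jm+\text{const},\qquad
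K(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x),
\end{equation}
with the constant chosen so that $\min F=0$. Write $|m|$ for the coordinatewise absolute value. Since $F(|m|)\le F(m)$, there is a minimizer $m^*\ge0$. It is interior, because $K'=\artanh$ diverges at $\pm1$. Hence $m_i^*=\tanh\eta_i$, where $\eta=Jm^*$.

Put $a_i=\eta_i/\tanh\eta_i$, with $a_i=1$ if $\eta_i=0$, and $A=\diag(a_i)$. Then $1\le a_i\le1+d_i$ and $(A-J)m^*=0$.

\begin{lemma}\label{l:dec}
We have $0\preceq A-J\preceq2A$ and
\begin{equation}\label{e:dec}
F(m)=\sum_i\psi_i(m_i^2)+\tfrac12m^\top(A-J)m.
\end{equation}
Here $\psi_i$ is convex on $[0,1]$, vanishes at $m_i^{*2}$, and satisfies $\psi_i(x)\ge(x-m_i^{*2})^2/12$.
\end{lemma}
\begin{proof}
On each connected component of the support of $J$, the vector $m^*$ is either zero or strictly positive. In the first case, $A-J$ is there a block of the Hessian of $F$ at its minimum. In the second case,
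\[
x^\top(A-J)x=\frac12\sum_{i,j}J_{ij}m_i^*m_j^*\left(\frac{x_i}{m_i^*}-\frac{x_j}{m_j^*}\right)^2 .
\]
Thus $A-J\succeq0$. Also $-x^\top Jx\le|x|^\top J|x|\le x^\top Ax$, which gives the upper bound.

Let $\psi_i(x)$ be $K(\sqrt x)-a_ix/2$ minus its value at $m_i^{*2}$. Both sides of \eqref{e:dec} vanish at $m^*$, so \eqref{e:dec} holds. The definition of $a_i$ gives $\psi_i'(m_i^{*2})=0$. Finally, $K(\sqrt x)=\sum_{j\ge1}x^j/(2j(2j-1))$ gives $\psi_i''\ge1/6$.
\end{proof}

\subsection{Volume doubling}
Write $J=J_0+J_1$, where $J_1$ is the spectral part of $J$ with eigenvalues larger than $1/32$ in absolute value. Its rank $k$ is at most $1024\|J\|^2$. Choose a $k\times n$ matrix $W$ with $W^\top W=36J_1^2$. Then
\begin{equation}\label{e:W}
J\preceq\tfrac1{32}I+W^\top W,\qquad \tr W^\top W\le36\|J\|^2 .
\end{equation}
For $z\in\R^k$, define
\begin{equation}\label{e:f}
f(z)=\min_m\left\{F(m)+\tfrac12\|Wm-z\|^2\right\}\ge0.
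\end{equation}
By \eqref{e:W} and $K''\ge1$, the function in braces is strictly convex. It therefore has a unique minimizer $m(z)$, which is interior. If $k=0$, then $\R^k$ is a point and $f=0$.

The free energy may have many minima, which differ in their signs. The next lemma counts them at any resolution. It is a robust version of Odlyzko's observation that a $k$-dimensional subspace contains at most $2^k$ sign vectors \cite{odl}.

\begin{lemma}\label{l:signs}
Let $k\ge1$, $\delta>0$ and $r\in\R^n$, and let $L$ be a subspace of dimension at most $k$. The points $(\pm r_1,\dots,\pm r_n)$ within distance $\delta$ of $L$ can be covered by $2\cdot4^k$ balls of radius $4\delta$.
\end{lemma}
\begin{proof}
We may assume $n>2k$. Take a maximal set of these points with mutual distances greater than $4\delta$, and make them the rows of a matrix.

We use the following theorem \cite[Theorem 1.1]{gs}. For $p\ge k$, every matrix with at least $p$ columns has $p$ columns such that projection on their span has squared Frobenius error at most $(p+1)/(p+1-k)$ times that of the best rank-$k$ approximation.

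With $p=2k$, we obtain a set $S$ of $2k$ coordinates and a linear map $B$ such that $\|x-Bx_S\|^2$ has average at most $2\delta^2$ over the rows $x$. At least half of the rows then satisfy $\|x-Bx_S\|\le2\delta$. No two of these have the same $x_S$, and $x_S$ takes at most $4^k$ values.
\end{proof}

\begin{lemma}\label{l:double}
We have $\int e^{-f(z)/2}\,dz\le e^{c\|J\|^2}\int e^{-f(z)}\,dz$.
\end{lemma}
\begin{proof}
Assume $k\ge1$. Since $\int e^{-f}=\int_0^\infty e^{-t}\vol\{f\le t\}\,dt$, it suffices to prove
\begin{equation}\label{e:vol}
\vol\{f\le t\}\le e^{c\|J\|^2}\vol\{f\le t/2\}\qquad(t>0).
\end{equation}
Let $\mathcal N$ be a maximal subset of $\{r\ge0:F(r)\le t\}$ with mutual distances at least $24\sqrt t$. Let $\Omega_k$ be the volume of the unit ball in $\R^k$.

\emph{Lower bound.} For $r\in\mathcal N$, put $\bar r=m^*+(r-m^*)/8$. This divides the quadratic term in \eqref{e:dec} by $64$. Moreover,
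\[
\bar r_i^2-m_i^{*2}=\theta_i(r_i^2-m_i^{*2})\quad\text{for some }0\le\theta_i\le\tfrac14,
\]
because $\bar r_i+m_i^*\le2(r_i+m_i^*)$. Convexity of $\psi_i$ now gives $F(\bar r)\le t/4$. Hence $f\le t/2$ on the ball of radius $\sqrt{t/2}$ around $W\bar r$.

These balls are disjoint. Indeed, let $w=\bar r-\bar r'$ for distinct $r,r'\in\mathcal N$, so that $\|w\|^2\ge9t$. Using $K''\ge1$,
\[
0\le F\left(\frac{\bar r+\bar r'}2\right)\le\frac t4-\frac{\|w\|^2-w^\top Jw}8 .
\]
By \eqref{e:W}, $\|Ww\|^2\ge\frac{31}{32}\|w\|^2-2t>2t$. Therefore
\begin{equation}\label{e:low}
\vol\{f\le t/2\}\ge|\mathcal N|\,\Omega_k(t/2)^{k/2}.
\end{equation}

\emph{Upper bound.} Let $L$ be spanned by the eigenvectors of $A-J$ with eigenvalue below $1/2$. On $L$ we have $x^\top Jx\ge\|x\|^2/2$, so $\dim L\le k$.

Suppose $F(m)\le t$. Then \eqref{e:dec} gives $\dist(m,L)\le2\sqrt t$. Also $F(|m|)\le t$, so $m$ is within $24\sqrt t$ of a point $(\pm r_1,\dots,\pm r_n)$ with $r\in\mathcal N$. That point is within $26\sqrt t$ of $L$. By Lemma~\ref{l:signs}, the set $\{F\le t\}$ is covered by $2\cdot4^k|\mathcal N|$ balls of radius $128\sqrt t$.

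If $f(z)\le t$, then $z=Wm+y$ with $F(m)\le t$ and $\|y\|^2\le2t$. Thus $\{f\le t\}$ is covered by the same number of translates of the image, under $(x,y)\mapsto Wx+y$, of a ball of radius $129\sqrt t$. It follows that
\[
\vol\{f\le t\}\le2\cdot4^k|\mathcal N|\,\Omega_k(129\sqrt t)^k\det(I+WW^\top)^{1/2}.
\]
The last factor is at most $e^{18\|J\|^2}$, and $1\le k\le1024\|J\|^2$. Division by \eqref{e:low} proves \eqref{e:vol}.
\end{proof}

\subsection{Concentration inequality}
\begin{theorem}\label{t:conc}
For every attractive model without biases, the random variable
\begin{equation}
X=\sum_i\frac{(\phi_i^2-\eta_i^2)^2}{(1+d_i)^4}
\end{equation}
satisfies $\ln\av{e^{X/336}}\le c\|J\|^2$. In particular, $\av X\le c\|J\|^2$.
\end{theorem}
\begin{proof}
We compare two laws of a pair $(s,z)$. Under $\PP$, the spins follow the model and $z-Ws$ is an independent standard Gaussian vector. Under $\PP_0$, the vector $z$ has density proportional to $e^{-f}$, and given $z$ the spins are independent with means $m=m(z)$. Put
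\[
\xi=s-m(z),\qquad q=\tfrac12\xi^\top(J-W^\top W)\xi .
\]
For $s_i=\pm1$ we have $\ln(1+m_is_i)=K(m_i)+K'(m_i)\xi_i$. Expand in $\xi$. The linear term vanishes because $m$ is the minimizer in \eqref{e:f}, and we obtain
\[
\tfrac12s^\top Js-\tfrac12\|Ws-z\|^2=\sum_i\ln(1+m_is_i)-f(z)+q+\text{const}.
\]
Hence $d\PP/d\PP_0=e^q/\Ex_0e^q$. Since $J$ has zero diagonal, Jensen's inequality and \eqref{e:W} give $\Ex_0e^q\ge e^{-18\|J\|^2}$.

Next we show that
\begin{equation}\label{e:hw}
\Ex_0\exp\left(2q+\|J\xi\|^2\right)\le e^{c\|J\|^2}.
\end{equation}
Since $J_1\preceq35J_1^2$, the exponent is at most $\xi^\top M\xi$, where $M=J_0+J_0^2$. We have $(J_0)_{ii}=-(J_1)_{ii}$, and the trace norm of $J_1$ is at most $32\|J_1\|^2$. Thus the diagonal of $M$ contributes at most $4\sum_i|M_{ii}|\le128\|J\|^2$.

The off-diagonal part $M'$ has $\|M'\|_\op\le1/8$ and $\|M'\|\le2\|J\|$. Given $z$, the $\xi_i$ are independent and centered, and Hoeffding's lemma gives $\Ex_0[e^{\lambda\xi_i}\mid z]\le e^{\lambda^2/2}$. The decoupling inequality \cite[Theorem 6.1.1]{ver} bounds $\Ex e^{\xi^\top M'\xi}$ by $\Ex e^{4\xi^\top M'\xi'}$, where $\xi'$ is an independent copy. We replace $\xi$ and $\xi'$ in turn by standard Gaussian vectors, which can only increase this expectation. The result is
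\[
\det(I-16M'^2)^{-1/2}\le e^{16\|M'\|^2},
\]
and \eqref{e:hw} follows.

Lemma~\ref{l:double} says that $\Ex_0e^{f/2}\le e^{c\|J\|^2}$. Together with \eqref{e:hw} and the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{e:mom}
\Ex_\PP\exp\left(\tfrac14f+\tfrac12\|J\xi\|^2\right)\le e^{c\|J\|^2},\qquad
\Ex_0\left(\frac{d\PP}{d\PP_0}\right)^2\le e^{c\|J\|^2}.
\end{equation}

It remains to bound $X$. Write $w=(A-J)m$. Then $\phi_i-a_im_i=(J\xi)_i-w_i$ and $\eta_i=a_im_i^*$. Since $|\phi_i+a_im_i|\le2(1+d_i)$,
\[
\frac{|\phi_i^2-\eta_i^2|}{(1+d_i)^2}\le2|(J\xi)_i|+\frac{2|w_i|}{\sqrt{a_i}}+|m_i^2-m_i^{*2}|.
\]
Lemma~\ref{l:dec} gives $\sum_iw_i^2/a_i\le2m^\top(A-J)m\le4F(m)$ and $\sum_i(m_i^2-m_i^{*2})^2\le12F(m)$. As $F(m)\le f(z)$, we get $X\le12\|J\xi\|^2+84f$. Now apply \eqref{e:mom}, and then Jensen's inequality.
\end{proof}

\section{Error Bound for the Inverse Formula}\label{s:bound}
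\subsection{The inverse covariance matrix}
For any matrix $B$, write $\tilde B_{ij}=e^{-3d_i-3d_j}B_{ij}$.

\begin{theorem}\label{t:Q}
For every model without biases, $Q_{ii}\le\cosh^2d_i$ and $\tilde Q\preceq I$. If the model is attractive, then
\begin{equation}\label{e:Q}
\sum_{i\ne j}\tilde Q_{ij}^2\le c\|J\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Consider the discrete score
\[
u_i=\tfrac12s_i\left(1+e^{-2s_i\phi_i}\right)=s_i\cosh^2\phi_i-\sinh\phi_i\cosh\phi_i .
\]
Given the other spins, $u_i$ has mean $0$ and $u_is_i$ has mean $1$. Hence $\av{u_ig}=\av{\partial_ig}$ for every function $g$, where $\partial_ig=\frac12(g|_{s_i=1}-g|_{s_i=-1})$.

In particular $\av{us^\top}=I$, so $(Qs)_i$ is the orthogonal projection of $u_i$ on the linear functions of $s$. Therefore
\[
U:=\av{uu^\top}=Q+\Gamma,
\]
where $\Gamma\succeq0$ is the Gram matrix of the residuals. We have $U_{ii}=\av{\cosh^2\phi_i}\le\cosh^2d_i$. For $j\ne i$,
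\[
U_{ij}=\av{\partial_ju_i}=-\tfrac12\sinh(2J_{ij})\av{e^{-2s_i(\phi_i-J_{ij}s_j)}},\qquad |U_{ij}|\le|J_{ij}|e^{2d_i}.
\]
Thus $|\tilde U_{ij}|\le|J_{ij}|e^{-d_i}$, and the $i$th absolute row sum of $\tilde U$ is at most $(1+d_i)e^{-d_i}\le1$. It follows that $\tilde Q\preceq I$ and $0\preceq\tilde\Gamma\preceq I$. Consequently,
\begin{equation}\label{e:trace}
\Big(\sum_{i\ne j}\tilde Q_{ij}^2\Big)^{1/2}\le\|J\|+\|\tilde\Gamma\|\le\|J\|+(\tr\tilde\Gamma)^{1/2}.
\end{equation}

Now let the model be attractive. With $\alpha(x)=\cosh^2\sqrt x$, we have
\[
u_i=s_i\alpha(\phi_i^2)-\phi_i\alpha'(\phi_i^2).
\]
The power series of $\alpha$ shows that $0\le\alpha',\alpha''\le e^{2d_i}$ on $[0,d_i^2]$. Replacing $\phi_i^2$ by the constant $\eta_i^2$ in both arguments turns $u_i$ into a linear function of $s$. It changes $u_i$ by at most $(1+d_i)e^{2d_i}|\phi_i^2-\eta_i^2|$. Since the projection is the best linear approximation,
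\[
\tr\tilde\Gamma\le\sum_i(1+d_i)^2e^{-2d_i}\av{(\phi_i^2-\eta_i^2)^2}\le14\av X .
\]
Theorem~\ref{t:conc} and \eqref{e:trace} complete the proof.
\end{proof}

\subsection{A bound at all interaction strengths}
Entries of $Q$ can be exponentially large in $d_i+d_j$. The inverse hyperbolic sine in \eqref{e:formula} removes the exponential, and the weight $\rho_{ij}$ then compensates for the degree. To measure this compensation, put
\begin{equation}
R=\max_{\langle ij\rangle\in E}\rho_{ij}\max(D_i,D_j).
\end{equation}

\begin{theorem}\label{t:main}
There is an absolute constant $c$ such that, for every graph, all weights $\rho_{ij}\in(0,1]$, and every attractive model $J\ne0$ without biases,
\begin{equation}
\Delta_J\le c+3R .
\end{equation}
\end{theorem}
\begin{proof}
For $a,x\ge0$ we have $\arsinh(e^ax)\le a+x$. Hence \eqref{e:formula} gives
\[
|J^\rho_{ij}|\le\tfrac32\rho_{ij}(d_i+d_j)+|\tilde Q_{ij}| .
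\]
By the Cauchy--Schwarz inequality, $d_i^2\le D_i\sum_jJ_{ij}^2$. Therefore
\begin{equation}\label{e:deg}
\sum_i\ \sum_{j:\langle ij\rangle\in E}\rho_{ij}^2d_i^2\le R^2\|J\|^2 .
\end{equation}
Together with \eqref{e:Q}, this gives $\|J^\rho\|\le(3R+c)\|J\|$.
\end{proof}

For the uniform weights, $R$ is less than twice the ratio of the maximum degree to the average degree. Thus $R<2$ on regular graphs, and $R<4$ on rectangular grids of any dimension. One constant therefore covers all three families of graphs used in \cite{sano}, in every size.

The role of Theorem~\ref{t:conc} can be seen by omitting it. For interactions of any sign, $|Q_{ij}|\le(Q_{ii}Q_{jj})^{1/2}\le e^{d_i+d_j}$, and so
\begin{equation}
|J^\rho_{ij}|\le\tfrac12\rho_{ij}(d_i+d_j)+\tfrac12\rho_{ij}\arsinh(2/\rho_{ij}).
\end{equation}
If a fixed $J$ is scaled to infinity, the last term is negligible, and \eqref{e:deg} gives $\limsup\|J^\rho\|/\|J\|\le R$. Suppose instead that the degree $D$ is large and that interactions and weights are of order $1/D$, which is the scale of the phase transition. Then the last term exceeds $J_{ij}$ by a factor of order $\ln D$. Theorem~\ref{t:main} removes this loss, and Section~\ref{s:mixed} shows that attraction is needed to do so.

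\section{Related Work}\label{s:rel}
\subsection{Inverse formulae}
The use of linear response for learning goes back to Kappen and Rodr\'iguez \cite{kr}. The Bethe formula is due to Ricci-Tersenghi \cite{rt} and to Nguyen and Berg \cite{nb}, and its reweighted form to Sano \cite{sano}. These works assess accuracy on graphs with loops by expansions and simulations. We know of no earlier bound on the relative error of such a formula that is uniform in the size, the degree and the temperature. The experiments of \cite{sano} use sampled statistics and small biases, so our theorems concern an idealization of them.

Nguyen and Berg \cite{lowT} traced the failure of mean-field reconstruction at low temperature to the coexistence of several states. They repaired it by clustering the samples; see also \cite{drt}. Their explanation is the idea behind Theorem~\ref{t:fix} below, whose formula uses only $C$. With access to the samples, iterative estimators such as interaction screening have guarantees at all temperatures \cite{vuf}. The score $u_i$ resembles the screening function, and $Q\preceq U$ is a Cram\'er--Rao inequality.

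\subsection{Rigorous mean-field theory}
The error of the mean-field free energy has been bounded in terms of $\|J\|$ and the spectrum of $J$ in \cite{bm,jkr,eld}. The closest result to Theorem~\ref{t:conc} is due to Deb and Mukherjee \cite[Lemma 2.2]{dm}. They bound exponential moments of the local fields of attractive models by $\|J\|^2$ plus terms that measure irregularity. They assume bounded row sums. Without biases, they also need a spectral gap at and below the critical temperature, and their critical bound contains $\ln n$. Theorem~\ref{t:conc} has none of these restrictions. It concerns a different statistic, the squared fields, which ignores signs and is less sensitive to small fields. This is the statistic that controls $Q$.

Splitting a model into a low-rank part and a high-temperature part by a Gaussian observation is a known technique \cite{eld,klr}. The proof of \eqref{e:hw} is the usual proof of the Hanson--Wright inequality \cite{ver}. Convexity in the squared variables is a classical device, and the good behavior of $F$ on the positive orthant was exploited in \cite{koe}. The new step is Lemma~\ref{l:double}. It bounds the typical value of the free energy without estimating the partition function, whose mean-field error does contain $\ln n$ at criticality.

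\section{Results on Fully-connected Graphs}\label{s:full}
In this section $G$ is complete, so the uniform weight is $2/n$. We show that the dependence on $R$ and the assumption of attraction in Theorem~\ref{t:main} are both necessary. We then give the corrected formula.

\subsection{Choice of the weights}
\begin{proposition}\label{p:weights}
Let $n\ge4$, and consider attractive models without biases.
\begin{enumerate}
\item For a constant weight $\rho\in(0,1]$, $\sup_J\Delta_J$ is within absolute constant factors of $1+\rho n$. For the Bethe formula it is at least $n-2$.
\item For any rule that chooses positive spanning-tree weights, even one that depends on $C$, we have $\sup_J\Delta_J\ge1-2/n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let all interactions equal $\beta\to\infty$, and write $x=C_{12}$. The cheapest way to have $s_1\ne s_2$ is to flip one spin of a ground state. Hence $\ln(1-x)=-2\beta(n-1)+O_n(1)$. Since
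\[
-Q_{12}=\frac{x}{(1-x)(1+(n-1)x)},
\]
we get $J^\rho_{ij}=\rho_{ij}(n-1)\beta+O_n(1)$, uniformly in $\rho_{ij}\in(0,1]$. Up to $o(1)$, the error $\Delta_J$ is thus the root mean square of $\rho_{ij}(n-1)-1$. Spanning-tree weights have mean $2/n$, which proves the second claim.

For a constant weight, the limit is $|\rho(n-1)-1|$. If only one interaction equals $\beta$ and the others vanish, then $-Q_{12}=\frac12\sinh2\beta$ and $\Delta_J\to1-\rho$. These two lower bounds and Theorem~\ref{t:main} prove the first claim.
\end{proof}

\subsection{Mixed interactions}\label{s:mixed}
\begin{theorem}\label{t:mixed}
With the uniform weights, $\Delta_J$ is unbounded over models without biases on complete graphs, even under the restriction $\max_id_i\le3$.
\end{theorem}

The construction uses $k$ ordered blocks, which cost $O(k)$ in $\|J\|^2$ and have $2^k$ states. Further spins respond nonlinearly to these states. Their interactions have mixed signs, chosen so that they do not align the blocks with each other.

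\begin{proof}
We take $k$ large, then $\epsilon\le1/k$ small, and then a multiple $b$ of $4^k$ large. Constants in $O(\cdot)$ may depend on $k$, but not on $\epsilon$ or $b$.

There are $k$ blocks of $b$ \emph{core} spins, with interaction $2/b$ inside each block, and $N=kb$ \emph{probe} spins. Each probe has a type $\tau\in\{0,\pm1\}^k$. The frequencies of the types are given by the product law $\nu$ whose coordinates equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. A probe of type $\tau$ interacts with each spin of block $l$ with strength $\epsilon\tau_l/b$. All other interactions vanish. Thus $\rho=1/N$, $d_i\le3$ and $\|J\|^2\le6k$.

\emph{The core.} Let $M_l$ be the mean spin of block $l$. Let $\sigma_l$ be its sign, with ties broken by independent fair coins. After summing over the probes, the law of the core is invariant under flipping any one block. So the products $\sigma_S=\prod_{l\in S}\sigma_l$ are orthonormal, and for $|S|\ge3$ they are orthogonal to every core spin.

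The rate function of $M$, at speed $b$, is
\[
\sum_l\left(K(M_l)-M_l^2\right)-k\,\Ex_\nu\ln\cosh(\epsilon\,\tau\cdot M).
\]
At $\epsilon=0$ it has $2^k$ global minima, all interior and nondegenerate. The last term is $O(\epsilon^2)$ together with its first two derivatives. For small $\epsilon$, the minima therefore persist and are uniformly nondegenerate. By symmetry they are $(\pm\mu,\dots,\pm\mu)$, with $\mu$ bounded away from $0$ and $1$. Stirling's formula and Laplace's method give $\av{\|M-\mu\sigma\|^2}=O(1/b)$.

\emph{The probe block of $Q$.} This block is the inverse of the Gram matrix of the residuals of the probes, after projection on the span of the core spins. Given the core, the probes are independent with means $\tanh(\epsilon\,\tau\cdot M)$. The Gram matrix is therefore $Y+H$. Here $Y$ is diagonal with entries $1-O(\epsilon^2)$, and $H$ is the Gram matrix of the residuals of these conditional means.

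Expand $\tanh(\epsilon\mu\,\tau\cdot\sigma)=\sum_{|S|\text{ odd}}\varphi_S(\tau)\sigma_S$. Replacing $M$ by $\mu\sigma$ in the conditional mean has a mean-square cost $O(\epsilon^2/N)$. So does replacing $\sigma_l$ by $M_l/\mu$ in the terms with $|S|=1$, which then lie in the span of the core spins. Up to that error, the residual is $\sum_{|S|\ge3}\varphi_S(\tau)\sigma_S$.

Let $H^0$ be the Gram matrix of these last functions, over all probes. The Gram matrix of the errors has trace $O(\epsilon^2)$, so
\[
(1-O(\epsilon^2))I+\tfrac12H^0\preceq Y+H\preceq(1+O(\epsilon^2))I+2H^0 .
\]
For fixed $\epsilon$, the nonzero eigenvalues of $H^0$ are of order $N$. Let $\Pi$ be the orthogonal projection on its range, which is spanned by the $\varphi_S$ with $|S|\ge3$, viewed as vectors indexed by the probes. Then
\[
\limsup_{b\to\infty}\left\|Y^{-1}-(Y+H)^{-1}-\Pi\right\|_\op=O(\epsilon^2).
\]
The entries of $H$ and $\Pi$, and the diagonal entries of $Y$, depend only on the types. By the Woodbury identity, so do the entries of the matrix inside the norm. Each type has at least $4^{-k}N$ probes. Hence, for distinct probes $i,j$ and large $b$,
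\[
-NQ_{ij}=N\Pi_{ij}+O(\epsilon^2).
\]

\emph{The projection.} Write $\tau_S=\prod_{l\in S}\tau_l$. For odd $|S|$,
\[
\varphi_S(\tau)=\tanh^{(|S|)}(0)\,(\epsilon\mu)^{|S|}\left(\tau_S+O(\epsilon^2)\right),
\]
and no odd derivative of $\tanh$ vanishes at $0$. The $\tau_S$ are orthogonal under $\nu$, with squared norms $2^{-|S|}$. For probes of types $\tau$ and $\tau'$, the number $N\Pi_{ij}$ therefore converges as $\epsilon\to0$ to
\[
\sum_{|S|\ge3\text{ odd}}2^{|S|}\tau_S\tau_S'=\tfrac12\left[3^{p}(-1)^{p'}-3^{p'}(-1)^{p}\right]-2(p-p').
\]
Here $p$ and $p'$ count the coordinates with $\tau_l\tau_l'=1$ and $\tau_l\tau_l'=-1$. If $p\ne p'$, this limit has absolute value at least $3^{p-1}-2k$.

For independent types, each coordinate contributes to $p$ with probability $1/8$, and likewise to $p'$. The probability that $p\ne p'$ and $p\ge k/9$ thus tends to $1$ as $k\to\infty$. With the parameters chosen in the stated order, at least $N^2/2$ ordered pairs of probes have $N|Q_{ij}|\ge e^{k/10}$. On these pairs $J_{ij}=0$, while $|J^\rho_{ij}|\ge k/(20N)$. Therefore $\Delta_J^2\ge k/4800$.
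\end{proof}

\subsection{A rank-one correction}
Since $Q_{ii}\ge1/C_{ii}=1$, we may define
\begin{equation}
\hat\eta_i=\arcosh\sqrt{Q_{ii}},\qquad \hat v_i=\sinh\hat\eta_i\cosh\hat\eta_i-\hat\eta_i .
\end{equation}
The corrected formula is $\hat J_{ii}=0$ and
\begin{equation}\label{e:fix}
\hat J_{ij}=-Q_{ij}-\frac{\hat v_i\hat v_j}{\sum_l\hat v_l\tanh\hat\eta_l}\qquad(i\ne j),
\end{equation}
with $0/0=0$. It has no free parameter, and it does not need to know the phase of the model.

\begin{theorem}\label{t:fix}
Fix $\omega,\gamma>0$. Consider the models without biases that satisfy
\begin{equation}\label{e:class}
0\le J_{ij}\le\omega/n,\qquad (J^2)_{ij}\ge\gamma/n\qquad\text{for all }i,j.
\end{equation}
Then $\|\hat J-J\|/\|J\|\to0$ as $n\to\infty$, uniformly over these models.
\end{theorem}

For example, let the interactions be independent and uniform on $[0,\omega/n]$. By Hoeffding's inequality, \eqref{e:class} holds with $\gamma=\omega^2/5$, with probability tending to $1$. This applies to every $\omega>0$, including the critical value $\omega=2$.

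\begin{proof}
Constants may now depend on $\omega$ and $\gamma$. Since $\gamma\le\|J\|^2\le\omega^2$, it suffices to prove $\|\hat J-J\|\to0$ along a subsequence of any sequence of models with $n\to\infty$.

Let $\bar m$ be the average of the $m_i^*$. From $\eta=Jm^*=JA^{-1}Jm^*$ we obtain
\[
\frac{\gamma\bar m}{1+\omega}\le\eta_i\le\omega\bar m .
\]
We may therefore assume that either (A) $\max_i\eta_i\to0$, or (B) $\min_i\eta_i$ is bounded away from zero.

\emph{Uniform control of the fields.} Let $\sigma=\pm1$ be the sign of $\sum_i\phi_i$. We claim that, outside an event of probability $O(n^{-2})$,
\begin{equation}\label{e:unif}
\max_i|\phi_i-\sigma\eta_i|=o(1).
\end{equation}
Use $m=m(z)$ and $\xi$ from the proof of Theorem~\ref{t:conc}. By \eqref{e:mom}, and by Hoeffding's inequality under $\PP_0$, we have $F(m)\le\sqrt n$ and $\max_i|(J\xi)_i|\le n^{-1/4}$ outside such an event. Lemma~\ref{l:dec} then gives $\|\,|m|-m^*\|=o(\sqrt n)$. In case (A), this implies $\|m\|=o(\sqrt n)$.

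In case (B), the matrix $P_{ij}=J_{ij}m_j^*/\eta_i$ is stochastic and similar to $A^{-1}J$. By \eqref{e:class}, all entries of $P^2$ are at least a constant times $1/n$. Doeblin's bound shows that $P$ has a spectral gap bounded away from zero. Hence
\[
\dist(m,\R m^*)^2=O\left(m^\top(A-J)m\right)=O(\sqrt n).
\]
In both cases, $m$ is within $o(\sqrt n)$ of $m^*$ or of $-m^*$. Each row of $J$ has norm at most $\omega/\sqrt n$, and $\phi=Jm+J\xi$. This proves \eqref{e:unif}.

\emph{An identity for $Q$.} Put $b_i=\cosh^2\eta_i$, $y_i=b_i\tanh\phi_i-\phi_i$ and $\Lambda=\av{ys^\top}Q$. Since $\av{(s_i-\tanh\phi_i)s_j}=\delta_{ij}\av{\sech^2\phi_i}$, we have
\begin{equation}\label{e:id}
b_i\av{\sech^2\phi_i}Q_{ij}=b_i\delta_{ij}-J_{ij}-\Lambda_{ij}.
\end{equation}
By \eqref{e:unif}, the factor multiplying $Q_{ij}$ is $1+o(1)$, uniformly in $i$. Theorem~\ref{t:Q} gives $\|Q\|_\op\le e^{6\omega}$. By Bessel's inequality, every random vector $w$ therefore satisfies
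\begin{equation}\label{e:bessel}
\left\|\av{ws^\top}Q\right\|^2\le e^{6\omega}\av{\|w\|^2}.
\end{equation}

\emph{Case (A).} Write $y_i=\phi_i\,g_i(\phi_i^2)$, where $g_i(x)=b_i\tanh(\sqrt x)/\sqrt x-1$. Then $y_i=g_i(\eta_i^2)\phi_i+w_i$, with $w_i=O(|\phi_i|\,|\phi_i^2-\eta_i^2|)$. Theorem~\ref{t:conc} and \eqref{e:unif} give
\[
\av{\|w\|^2}\le o(1)\av X+O(1/n)=o(1).
\]
Also $g_i(\eta_i^2)\to0$ uniformly, so $\|\Lambda\|\to0$. By \eqref{e:id}, the off-diagonal part of $-Q$ is within $o(1)$ of $J$, and $\max_i\hat\eta_i\to0$. The rank-one matrix in \eqref{e:fix} has norm at most $\max_i\hat v_i/\tanh\hat\eta_i$, which tends to zero. This settles case (A).

\emph{Case (B).} As a function of $\phi_i$, the variable $y_i$ is odd. At $\eta_i$ it has derivative zero and value $v_i=\sinh\eta_i\cosh\eta_i-\eta_i$. On the event \eqref{e:unif}, therefore,
\[
|y_i-\sigma v_i|=O\left((\phi_i-\sigma\eta_i)^2\right)=o(1)\,|\phi_i^2-\eta_i^2|.
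\]
Theorem~\ref{t:conc} and \eqref{e:bessel} now give $\|\Lambda-vp^\top\|\to0$, where $p=Q\av{\sigma s}$ has bounded norm.

To find $p$, note that
\[
\eta_j\av{\sigma s_j}=\av{\phi_js_j}+o(1)=\av{\phi_j\tanh\phi_j}+o(1)=\eta_jm_j^*+o(1).
\]
Thus $\|\av{\sigma s}-m^*\|=o(\sqrt n)$, and so $\|Qm^*\|=o(\sqrt n)$. Multiply \eqref{e:id} by $m_i^*$ and sum over $i$. Since $b_jm_j^*-\eta_j=v_j$, we obtain
\[
\|v-(v^\top m^*)p\|=o(\sqrt n).
\]
Here $v^\top m^*$ has order $n$ and $\|v\|$ has order $\sqrt n$. Hence $\Lambda$ is within $o(1)$ of the matrix $vv^\top/(v^\top m^*)$, whose entries are $O(1/n)$.

The diagonal of \eqref{e:id} now gives $\max_i|\hat\eta_i-\eta_i|\to0$. So the rank-one matrix in \eqref{e:fix} is also within $o(1)$ of $vv^\top/(v^\top m^*)$. The off-diagonal part of \eqref{e:id} then yields $\|\hat J-J\|\to0$.
\end{proof}

\section{Conclusion}\label{s:con}
For zero biases and exact statistics, the TRW inverse formula with uniform weights has a universally bounded relative error on attractive models on regular graphs. The Bethe formula does not have this property, and TRW loses it when the signs are mixed. Tuning the spanning-tree weights cannot turn boundedness into worst-case accuracy on fully-connected graphs. For the dense attractive models \eqref{e:class}, the rank-one correction \eqref{e:fix} does achieve asymptotic accuracy.

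Several questions remain. The constant in Theorem~\ref{t:main} is very large, and we do not know its best value. Theorem~\ref{t:mixed} is a worst-case statement. It gives no rate in $n$ and says nothing about typical mixed interactions. We have not treated sampling noise or nonzero biases; in a field, even the Bethe formula can fail to have a real solution \cite{rt}. Finally, attractive models with several weakly linked communities have more than two ordered states. It would be useful to know whether a correction of higher rank recovers all such models from $C$ alone.

\end{document}
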